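\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\sg}{\tilde{\nabla}}

\title{A Short Convergence Proof for FedAR: Charging Reused Noise Only Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for FedAR}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
FedAR is a federated learning algorithm that replaces the update of an unavailable client by a weighted copy of its last update. The reuse of noisy updates makes the algorithm hard to analyze, because the noise in a server step is correlated with the current model. We give a short proof of its main convergence theorem, for strongly convex losses, that never estimates this correlation. We follow a virtual sequence that receives the entire future effect of each noise vector in the round in which it is drawn. The theorem then follows from one descent inequality and one exchange of sums. Our bound covers FedAR's weights and late-arriving clients, and needs no term in the maximum delay. The published statement holds for a fixed number $K$ of local steps and fixed problem constants, but it is false with absolute constants. In particular, its speedup in $K$ is obtained only after the learning rate is rescaled. We determine by examples which dependencies are unavoidable. The same virtual sequence gives the $\cO(1/\sqrt{T})$ non-convex rate without Lipschitz Hessians or bounded noise.
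\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model by averaging updates that clients compute with a few steps of stochastic gradient descent (SGD) on their own data \cite{fedavg}. Clients often miss rounds, and averaging over the respondents alone favors those that respond most. MIFA \cite{mifa} therefore stores the last update of every client and averages the stored updates. FedAR, due to Jiang, Zhou, Zhang and Chakraborty \cite{fedar}, also weights them by age and lets clients join late. For strongly convex losses, both papers state a rate with leading term $\sigma^2(1+\overline\tau_T)/(\mu KNT)$. Here $N$ clients take $K$ local steps in each of $T$ rounds, and $\overline\tau_T$ is the average age of a stored update.

The obstacle to proving such a rate is that the same noise enters several server steps. From its second use onward it is correlated with the model, so the noise term of the usual SGD argument no longer has mean zero. The goal of this paper is a proof in which that term has mean zero again. Our contributions are as follows:
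\begin{itemize}
\item We prove a convergence bound for FedAR with arbitrary weights in $[1,2]$ (Theorem 1). It implies the main theorem of FedAR, \cite[Theorem 1]{fedar}, under its published hypotheses, learning rate and averaging rule (Corollary 1). The whole argument is Appendix A, and it quotes only textbook facts on smooth convex functions.
\item We settle what the $\cO(\cdot)$ of that theorem may hide. With the published learning rate, the leading constant is of order $K$ and no smaller. With the learning rate divided by $K$, it is absolute. We also show that the published variance assumption forces all weights to equal one. Under the standard variance assumption, unequal weights leave a bias, which Theorem 1 bounds sharply.
\item We reuse the argument for non-convex losses (Theorem 2). This gives the leading term of \cite[Theorem 2]{fedar} for the averaged gradient norm under fewer assumptions. Remark 2 says which parts of that second statement we do not claim.
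\end{itemize}

\section{Related Work}

The closest result is the analysis of MIFA by Gu et al.\ \cite{mifa}, whose theorems have the same form as those of FedAR. It treats equal weights and requires every client to respond in the first round. Its non-convex part assumes Lipschitz Hessians and bounded noise. The text of \cite{fedar} available to us refers to an appendix for its proofs but does not contain it, so we compare techniques with the analyses of unweighted methods.

For one local step, the analyses of sIAG \cite{siag} and DuDe-ASGD \cite{dude} split the troublesome inner product at an old iterate and estimate the correlated remainder. This puts the maximum delay in the leading term. The DuDe-ASGD analysis already avoids Lipschitz Hessians and bounded noise, and it needs no dissimilarity bound. Zhu et al.\ \cite{zhu} give a short proof for stored \emph{exact} gradients, where no noise is reused. Table \ref{tab} compares the settings.

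\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
 & MIFA \cite{mifa} & \cite{siag,dude} & \cite{zhu} & This paper\\ \hline
Noisy stored updates & yes & yes & no & yes\\
Several local steps & yes & no & no & yes\\
Delay in the leading term & average & maximum & maximum & average\\
Age-dependent weights & no & no & no & yes\\ \hline
\end{tabular}
\caption{Analyses of methods that store client updates}\label{tab}
\end{table}

Our tools have well-known sources. Virtual iterates come from perturbed iterate analysis \cite{mania} and error feedback \cite{stich}. In asynchronous SGD they apply a gradient, which is used once, at the time it is requested \cite{koloskova,mishchenko}. Our variant advances only the noise, and advances all of its uses together. Scaling an update by a participation gap appears as an algorithmic device in \cite{xiang}. Absorbing a window of past steps by a negative term is standard for delayed methods \cite{aytekin,stich,zhu}, and inequality (\ref{three}) is a variant of the perturbed convexity inequality of \cite{scaffold}. The bias caused by unequal weights is a case of objective inconsistency \cite{fednova}. Example 1 uses the known bias of SGD on piecewise quadratics \cite{glasgow,woodworth}.

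\section{Problem Setup}

The objective is $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb{R}^p$, where $f_i$ is the loss of client $i$. Every stochastic gradient uses a fresh sample. Order the evaluations by round, client and local step. Conditionally on all earlier evaluations, each one satisfies
\begin{equation}\label{var}
\E\,\sg f_i(w)=\nabla f_i(w),\qquad \E\|\sg f_i(w)-\nabla f_i(w)\|^2\le\sigma^2 .
\end{equation}
The availability schedule is arbitrary but fixed, and expectations are over the samples. A random schedule that is independent of the samples is handled by conditioning on it.

\subsection{The FedAR Algorithm}

A client that responds in round $t$ sets $w^i_{t,0}=w_t$ and computes $w^i_{t,k+1}=w^i_{t,k}-\eta_t\sg f_i(w^i_{t,k})$ for $0\le k<K$. Let $s_i(t)$ be the last round up to $t$ in which client $i$ responded, or $0$ if there is none. Its delay is $\tau(i,t)=t-s_i(t)$. Given $\rho\in[0,1]$ and a cutoff $g(t)>0$, its weight is
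\[
\psi_{i,t}=\min\{(\tau(i,t)+1)^\rho,2\}\ \text{ if }\tau(i,t)<g(t),\qquad \psi_{i,t}=0\ \text{ otherwise}.
\]
Let $\psi_{max}\in[1,2]$ be an upper bound on the weights that occur. The contributing clients form the set $\mathcal{C}_t=\{i: s_i(t)\ge1,\ \psi_{i,t}>0\}$, of size $N_t$. With $\gamma_t=K\eta_t$, the server step is
\begin{equation}\label{alg}
w_{t+1}=w_t-\gamma_t\sum_{i\in\mathcal{C}_t}\frac{\psi_{i,t}}{N_t}\cdot\frac1K\sum_{k=0}^{K-1}\sg f_i(w^i_{s_i(t),k}).
\end{equation}
The stochastic gradients in (\ref{alg}) are the stored ones and are not resampled. For $T\ge2$ and a parameter $a$, put $q_t=(t+a-1)(t+a-2)$ and
\[
W_T=\sum_{t=1}^Tq_t,\qquad \overline w_T=\frac1{W_T}\sum_{t=1}^Tq_tw_t,\qquad
\overline\tau_T=\frac1{N(T-1)}\sum_{t=1}^{T-1}\sum_{i=1}^N\tau(i,t).
\]

\subsubsection{The Published Theorem.}
Let each $f_i$ be $L$-smooth and $\mu$-strongly convex. Write $\kappa=L/\mu$, let $w_*$ minimize $f$, and put $D=\frac1N\sum_i\|\nabla f_i(w_*)\|^2$. Theorem 1 of \cite{fedar} assumes unbiased stochastic gradients and
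\begin{equation}\label{hyp}
\E\|\sg f_i(w)-\psi_{i,t}\nabla f_i(w)\|^2\le\sigma^2,\qquad \tau_{max}\le g(t)=t_0+t/b,
\end{equation}
where $\tau_{max}$ is the largest delay over all clients and rounds, $t_0>0$ and $b>2$. For $\eta_t=4/(\mu(t+a))$ and $a=100\kappa^{1.5}$, it asserts
\begin{equation}\label{target}
\begin{split}
\E f(\overline w_T)-f(w_*)\le{}& C_1\frac{\sigma^2(1+\overline\tau_T)}{\mu KNT}\\
&+C_2\frac{F+\|w_1-w_*\|^2+\tau_{max}^2L\sigma^2N\psi_{max}}{K\mu^3T^2},
\end{split}
\end{equation}
where $F=LKND+L(K-1)^2(DN^2+\sigma^2/K)$. The constants $C_1,C_2$ are left implicit in \cite{fedar}. We read (\ref{hyp}) as holding for all $i$, $t$ and $w$. Examples 3 and 4 show that the natural weaker readings make the statement false.

\subsection{Motivation}

Suppose that the step $\gamma$ is constant, the weights equal one, and some update is used in $\ell$ consecutive rounds. Its noise $\xi$ moves the model by $-\gamma\ell\xi/N$ in total. If we make this whole move when $\xi$ is drawn, it is a martingale increment with variance proportional to
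\[
\ell^2=\sum_{\tau=0}^{\ell-1}(1+2\tau).
\]
The values of $\tau$ in this sum are the delays of the client in those $\ell$ rounds. Adding over all updates thus produces the average delay directly.

\section{The Virtual Sequence}

Fix a horizon $T$. Let $\overline G_t$ be the sum over $\mathcal{C}_t$ in (\ref{alg}) with $\nabla$ in place of $\sg$, at the same points. If client $i$ responds in round $s$, define the noise of its update and the total coefficient of that noise by
\[
\xi^i_s=\frac1K\sum_{k=0}^{K-1}(\sg f_i-\nabla f_i)(w^i_{s,k}),\qquad
\Gamma_{i,s}=\sum_{t\le T:\ i\in\mathcal{C}_t,\ s_i(t)=s}\frac{\gamma_t\psi_{i,t}}{N_t}.
\]
Otherwise set both to zero. By (\ref{var}), the $\xi^i_s$ are orthogonal in mean square and $\E\|\xi^i_s\|^2\le\sigma^2/K$. The virtual sequence is
\begin{equation}\label{virtual}
z_1=w_1,\qquad z_{t+1}=z_t-\gamma_t\overline G_t-m_t,\qquad m_t=\sum\nolimits_i\Gamma_{i,t}\,\xi^i_t .
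\end{equation}
The $\Gamma_{i,s}$ are deterministic, so $z_t$ is determined before round $t$, and $m_t$ has mean zero given the earlier rounds. Put
\[
V_t=\E\|\overline G_t\|^2,\qquad M_t=\frac{\sigma^2}{K}\sum\nolimits_i\Gamma_{i,t}^2\ \ge\ \E\|m_t\|^2 .
\]
When $N_t=N$, let $\avg_t$ denote the average over the $NK$ pairs $(i,k)$, with $y$ standing for the query point $w^i_{s_i(t),k}$. Put
\[
S_t=\E\avg_t\|y-z_t\|^2,\qquad P_t=\E\avg_t\|\nabla f_i(y)\|^2 .
\]
Sums over rounds omit indices below $1$, and $\eta_u$ means $\eta_1$ for $u<1$.

\medskip\noindent\textbf{Lemma 1:} Assume (\ref{var}). Let $\eta_t$ be non-increasing, let $\tau(i,t)\le d_t$ for non-decreasing integers $d_t$, and let $N_t=N$ for $t\ge t_1$. Put $R_t=\sum_{u=t-2d_t}^{t-1}M_u$. For $t_1\le t\le T$ we have $\E\|w_t-z_t\|^2\le R_t$ and
\begin{equation}\label{dist}
S_t\le 2d_t\sum_{u=t-d_t}^{t-1}\gamma_u^2V_u+6R_t+3\eta_{t-d_t}^2(K-1)(KP_t+\sigma^2).
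\end{equation}
Moreover, for any $\omega_t\ge0$ such that $\omega_t\gamma_t$ is non-decreasing,
\begin{equation}\label{noise}
\sum_{t=t_1}^T\frac{\omega_tM_t}{\gamma_t}\le\frac{4\sigma^2}{KN^2}\sum_{t=t_1}^T\omega_t\gamma_t\sum_{i=1}^N\bigl(1+2\tau(i,t)\bigr).
\end{equation}

\section{Theoretical Analysis}

In this section and in the Appendix, $\cO(\cdot)$ hides only absolute constants.

\subsection{Convex Loss Function}

\noindent\textbf{Assumption 1: Smoothness.} Each $\nabla f_i$ is $L$-Lipschitz. For convex $f_i$, this is equivalent to the quadratic upper bound used in \cite{fedar}; see \cite[Theorem 2.1.5]{nesterov}.\\
\textbf{Assumption 2: Strong convexity.} Each $f_i$ is $\mu$-strongly convex, with $\mu>0$.\\
\textbf{Assumption 3: Bounded variance.} The stochastic gradients satisfy (\ref{var}).

\medskip\noindent\textbf{Theorem 1:} Let Assumptions 1 to 3 hold, and let $\eta_t=\frac{c}{\mu K(t+a)}$ with $c\ge4$ and $a\ge100$. Let $\tau(i,t)\le d_t$ for non-decreasing integers $d_t$, and suppose that
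\begin{equation}\label{cond}
N_t=N\quad\text{and}\quad L\gamma_t\max\{25,10d_t\}\le1\qquad\text{for all }t\ge t_1 .
\end{equation}
Then for all $T\ge2$,
\begin{align*}
\E f(\overline w_T)-f(w_*)=\cO\Bigl(&\frac{c\,\sigma^2(1+\overline\tau_T)}{\mu KNT}
+\frac{c^2L(K-1)(KD+\sigma^2)}{\mu^2K^2T^2}\\
&+\frac{\Lambda}{T(T+a)^2}+\frac{(\psi_{max}-1)^2D}{\mu}\Bigr).
\end{align*}
If $t_1=1$, then $\Lambda=\mu a^3\|w_1-w_*\|^2$. Otherwise $\Lambda=C(\|w_1-w_*\|^2+ND+\sigma^2)$, where $C$ depends only on $t_1,a,c,K,L,\mu$.

\medskip\noindent\textbf{Corollary 1 (Theorem 1 of \cite{fedar}):} Under the published hypotheses and parameters of Section 3.1, inequality (\ref{target}) holds for all $T\ge2$ with $C_1=\cO(K)$. If the learning rate is divided by $K$, it holds with $C_1=\cO(1)$. In both cases $C_2$ depends only on $K,L,\mu,t_0$.

\medskip\noindent\textbf{Remark 1.} Section 6 shows that, for the published parameters, none of these dependencies can be dropped. It also shows that the last term of Theorem 1 is necessary. That term vanishes for equal weights, and for arbitrary weights when $D=0$.

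The setting of \cite[Theorem 5.1]{mifa} is the case $\psi_{i,t}=1$, $c=4$, $t_1=1$, $a=\max\{100,40t_0\}\kappa^{1.5}$ and $d_t=\lfloor t_0+t/(40\kappa^{1.5})\rfloor$. For $t_0\ge1$, Theorem 1 recovers that result with absolute constants and without its $\tau_{max}^2$ term. Condition (\ref{cond}) still holds if $\kappa^{1.5}$ is replaced by $\kappa$ in both places.

\subsection{Non-Convex Loss Function}

\noindent\textbf{Assumption 4: Dissimilarity.} $\|\nabla f_i(w)\|^2\le\alpha\|\nabla f(w)\|^2+\beta_i$ for all $i$ and $w$. Put $\beta=\frac1N\sum_i\beta_i$.\\
\textbf{Assumption 5: Bounded delays.} $\tau(i,t)\le v_i$ for integers $v_i$ with mean $\overline v$ and maximum $v_{max}$.

\medskip\noindent\textbf{Theorem 2:} Let Assumptions 1, 3, 4 and 5 hold, let $f^*=\inf f>-\infty$, and let all $\psi_{i,t}$ equal $1$. Take $\eta=\sqrt{N/(KTL(1+\overline v))}$ and $T\ge LNK\max\{32\alpha,16,8v_{max}^2\}$. Then $\frac1T\sum_{t=1}^T\E\|\nabla f(w_t)\|^2=\cO(\mathcal{E}_T)$, where
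\[
\mathcal{E}_T=\sqrt{\frac{L(1+\overline v)}{TKN}}\bigl(f(w_1)-f^*+\sigma^2\bigr)
+\frac{LN(K-1)(\beta+\sigma^2/K)}{(1+\overline v)T}+\frac{\Lambda'}{T}.
\]
Here $\Lambda'$ does not depend on $T$, and it is zero if every client responds in round $1$. If Assumption 2 also holds, then $\E\|\nabla f(w_T)\|^2=\cO(\kappa\,\mathcal{E}_T)$.

\medskip\noindent\textbf{Remark 2.} Theorem 2 of \cite{fedar} concerns the last iterate, and its hypotheses include strong convexity and the first condition in (\ref{hyp}). They imply ours, once its dissimilarity condition (printed with $f_i$ on both sides) is read as Assumption 4. Our last-iterate bound has its leading term up to the factor $\kappa$, and a different coefficient of $1/T$. It therefore gives the published inequality with a constant independent of $T$ whenever $f(w_1)-f^*+\sigma^2>0$. We do not claim that inequality with absolute constants, nor a last-iterate bound without convexity.

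The Appendix proves Lemma 1, both theorems and the corollary.

\section{Examples and Sharpness}

All examples are one-dimensional and use the published $\eta_t$ and $a$.

\medskip\noindent\textbf{Example 1: $C_1$ grows linearly in $K$.}
Take one client that always responds, with $f'(x)=2x-|x|$, $f(0)=0$, $w_1=0$ and standard Gaussian noise. Thus $\mu=\sigma=1$ and $L=3$. Number the local steps consecutively and call their learning rates $\epsilon_n$. The iterates $x_n$ and a comparison sequence $y_n$, both started at $0$, obey
\[
x_{n+1}=(1-2\epsilon_n)x_n+\epsilon_n|x_n|+\epsilon_n\zeta_n,\qquad
y_{n+1}=(1-2\epsilon_n)y_n+\epsilon_n\zeta_n,
\]
with independent standard Gaussians $\zeta_n$. By induction $x_n\ge y_n$, so $\E x_n\ge0$.

We use one observation twice. Suppose that $r_n\ge0$ and $r_{n+1}\ge(1-\theta_n)r_n+\theta_n\phi_n$ for large $n$, where $\theta_n\in[0,1]$, $\sum\theta_n=\infty$ and $\phi_n\ge0$ is non-increasing. Unrolling shows that $r_n\ge\phi_n/2$ for large $n$.

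With $\theta_n=4\epsilon_n$, this gives $\operatorname{Var}y_n\ge\epsilon_n/8$ for large $n$. Hence $\E|x_n|\ge\E\max\{y_n,0\}\ge\sqrt{\epsilon_n}/8$. With $\theta_n=2\epsilon_n$, it then gives $\E x_n\ge\sqrt{\epsilon_n}/32$, so $\E w_t\ge1/(16\sqrt{t+a})$ for large $t$. Since $f(x)\ge x^2/2$, we obtain $\liminf T\,\E f(\overline w_T)\ge1/512$ for every $K$. Thus (\ref{target}) forces $C_1\ge K/512$, whatever $C_2$ is.

\medskip\noindent\textbf{Example 2: $C_2$ depends on $K$, $\mu$ and $L$.}
Take one client that always responds, with $f(x)=\mu x^2/2$, $\sigma=0$ and $w_1=1$. The right side of (\ref{target}) is $C_2/(K\mu^3T^2)$. Since $\overline w_2\ge0.4$, we need $C_2\ge0.3K\mu^4$. Every $L\ge\mu$ is a valid smoothness constant, and $\overline w_T\to1$ as $L\to\infty$ for each fixed $T$. So $C_2$ cannot be uniform in $L$ either.

\medskip\noindent\textbf{Example 3: the delay condition cannot be read round by round.}
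Fix $b>2$. Take $N=K=\mu=1$, $L=b$, $f(x)=bx^2/2$, $\sigma=\rho=0$ and $w_1=1$. The client responds in every round up to a large $n_1$, and afterwards only in the rounds $n_{j+1}=\lceil(1+1/b)n_j\rceil$. Then $\tau(1,t)<t/b<g(t)$ for every $t$. However,
\[
\frac{w_{n_{j+1}}}{w_{n_j}}=1-b\sum_{t=n_j}^{n_{j+1}-1}\eta_t\ \longrightarrow\ 1-4b\ln(1+1/b)<-1,
\]
so $w_t$ is unbounded. If (\ref{target}) held, $T\overline w_T$ would be bounded, and so would $w_T=(W_T\overline w_T-W_{T-1}\overline w_{T-1})/q_T$. The first $T$ rounds of this run satisfy (\ref{hyp}) with $t_0=T$. Hence $C_2$ cannot be uniform in $t_0$.

\medskip\noindent\textbf{Example 4: unequal weights leave a bias.}
Take $f_1(x)=(x-1)^2/2$ and $f_2(x)=(x+1)^2/2$ with exact gradients, and let $K=t_0=1$ and $\rho>0$. Thus $\mu=L=D=1$. Client 1 always responds. Client 2 responds in odd rounds, and has weight $\psi=2^\rho$ in even rounds. For odd $t$,
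\[
w_{t+2}=w_t-\tfrac12\eta_t\bigl((\psi+3)w_t+\psi-1\bigr)+\cO\bigl(\eta_t^2(1+|w_t|)\bigr).
\]
Since $\eta_t\to0$ and its sum over odd $t$ diverges, $w_t\to-(\psi-1)/(\psi+3)$. The error of $\overline w_T$ therefore tends to a limit of at least $(\psi-1)^2/50$, which matches the last term of Theorem 1. The iterates are bounded, so for a large enough $\sigma$ the first condition in (\ref{hyp}) holds at every point visited. Imposing it only along the trajectory thus does not give (\ref{target}).

\section{Conclusion}

Charging each noise vector once, when it is drawn, reduces the analysis of FedAR to an SGD argument with martingale noise. The average delay then appears through the formula for a sum of odd numbers. The argument proves the published strongly convex bound, identifies the dependence of its constants, and quantifies the bias caused by age-dependent weights. It requires a schedule that does not react to the gradient samples. Schedules that do react are not covered here.

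\appendix
\section{Proofs for Convex Loss Functions}

All second moments below are finite, by induction from Assumptions 1 and 3.

\subsection{Proof of Lemma 1}

For $\max\{1,t-d_t\}\le s\le t$, unrolling (\ref{alg}) and (\ref{virtual}) gives
\[
w_s-z_t=\sum_{u=s}^{t-1}\gamma_u\overline G_u+\sum_{j=1}^N\sum_{r<t}\Gamma'_{j,r}\,\xi^j_r ,
\]
where $\Gamma'_{j,r}\in[0,\Gamma_{j,r}]$ is the part of $\Gamma_{j,r}$ that comes from rounds $s$ and later. If $r<s$ and $\Gamma'_{j,r}\ne0$, then $s-r=\tau(j,s)\le d_t$. So only $r\ge t-2d_t$ occurs, and by orthogonality the double sum has second moment at most $R_t$. The case $s=t$ is the first claim.

For $s=s_i(t)$, the difference $w^i_{s,k}-z_t$ consists of the two sums above and two more:
\[
-\eta_s\sum_{l<k}\nabla f_i(w^i_{s,l})\qquad\text{and}\qquad-\eta_s\sum_{l<k}(\sg f_i-\nabla f_i)(w^i_{s,l}).
\]
By Cauchy--Schwarz and orthogonality, the four second moments are at most
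\[
d_t\sum_{u=t-d_t}^{t-1}\gamma_u^2V_u,\qquad R_t,\qquad \eta_s^2k\sum_{l<K}\E\|\nabla f_i(w^i_{s,l})\|^2,\qquad \eta_s^2k\sigma^2 .
\]
Combine them by Cauchy--Schwarz with the factors $2,6,6,6$, whose reciprocals sum to one. Averaging over $(i,k)$ gives (\ref{dist}), since the mean of $k$ is $(K-1)/2$.

Finally, let client $i$ send an update in round $s\ge t_1$, and let $s,\dots,s+\ell-1$ be the rounds up to $T$ that use it. Then $\Gamma_{i,s}\le2\gamma_s\ell/N$, so
\[
\frac{\omega_s\Gamma_{i,s}^2}{\gamma_s}\le\frac{4\omega_s\gamma_s\ell^2}{N^2}
\le\frac4{N^2}\sum_{t=s}^{s+\ell-1}\omega_t\gamma_t\bigl(1+2\tau(i,t)\bigr).
\]
Adding over all such updates gives (\ref{noise}). \qed

\subsection{Proof of Theorem 1}

Translate so that $w_*=0$ and $f(0)=0$. Round $T$ does not affect $w_1,\dots,w_T$, so we may assume that all clients respond in it. Put
\[
A_t=q_t/\gamma_t,\qquad B=(\psi_{max}-1)^2D,\qquad Z_t=L\eta_t^2(K-1)(KD+\sigma^2).
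\]

\subsubsection{One Round.}
The functions $h_i(x)=f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle$ are convex and $L$-smooth. They have minimum $h_i(0)=0$, and their average is $f$. Every convex $L$-smooth function $h$ satisfies
\[
h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle+\tfrac1{2L}\|\nabla h(x)-\nabla h(y)\|^2
\]
for all $x,y$ \cite[Theorem 2.1.5]{nesterov}. Take $x=0$ and combine this with the smoothness bound $h_i(z)\le h_i(y)+\langle\nabla h_i(y),z-y\rangle+\frac L2\|z-y\|^2$. We get
\begin{equation}\label{three}
2\langle\nabla h_i(y),z\rangle\ge2h_i(z)+\tfrac1L\|\nabla h_i(y)\|^2-L\|y-z\|^2 .
\end{equation}

Let $t\ge t_1$. Then $\overline G_t=e_t+\avg_t\psi_{i,t}\nabla h_i(y)$, where $e_t=\frac1N\sum_i(\psi_{i,t}-1)\nabla f_i(0)$ satisfies $\|e_t\|^2\le B$. Put $Q_t=\E\avg_t\psi_{i,t}\|\nabla h_i(y)\|^2$. Since $1\le\psi_{i,t}\le2$,
\begin{equation}\label{VP}
V_t\le4Q_t+2B,\qquad P_t\le2Q_t+2D .
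\end{equation}
Multiply (\ref{three}) by $\psi_{i,t}$ and average. Using $2\langle e_t,z\rangle\ge-\frac\mu8\|z\|^2-\frac8\mu B$ and $\frac74f(z)\ge\frac78\mu\|z\|^2$, we obtain
\[
2\E\langle\overline G_t,z_t\rangle\ge\tfrac34\mu\E\|z_t\|^2+\tfrac14\E f(z_t)+Q_t/L-2LS_t-8B/\mu .
\]
Because $\E\langle m_t,z_t\rangle=0$, definition (\ref{virtual}) gives
\[
\E\|z_{t+1}\|^2\le\E\|z_t\|^2-2\gamma_t\E\langle\overline G_t,z_t\rangle+2\gamma_t^2V_t+2M_t .
\]
Combine the last two displays and multiply by $A_t$. Since $A_t(1-\frac34\mu\gamma_t)\le A_t(1-\frac3{t+a})=A_{t-1}$,
\begin{equation}\label{step}
\begin{split}
q_t\bigl(\tfrac14\E f(z_t)+Q_t/L\bigr)\le{}&A_{t-1}\E\|z_t\|^2-A_t\E\|z_{t+1}\|^2\\
&+q_t\bigl(2LS_t+2\gamma_tV_t+8B/\mu\bigr)+2A_tM_t .
\end{split}
\end{equation}

\subsubsection{Summation.}
Below, $\sum_t$ runs over $t_1\le t\le T$. By (\ref{cond}), $d_t\le1/(10L\gamma_t)\le(t+a)/40$. Hence every round $u\in[t-2d_t,t]$ has $u+a\ge0.95(t+a)$. As $a\ge100$, this gives
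\[
q_t\le2q_u,\qquad\eta_u^2\le2\eta_t^2,\qquad d_t\le1/(9L\gamma_u).
\]
For $j=1,2$, a given $u$ therefore lies in at most $j/(9L\gamma_u)$ of the windows $[t-jd_t,t-1]$. Exchanging the order of summation yields $L\sum_tq_tR_t\le\frac12\sum_{u\le T}A_uM_u$ and, by (\ref{dist}),
\[
2L\sum_tq_tS_t\le\sum_{u\le T}\Bigl(\frac{q_uV_u}{10L}+6A_uM_u\Bigr)+12L(K-1)\sum_tq_t\eta_t^2(KP_t+\sigma^2).
\]
Sum (\ref{step}) over $t$, insert this bound, and apply (\ref{VP}) and $L\gamma_t\le\frac1{25}$ in the rounds $t\ge t_1$. On the right, $q_tQ_t/L$ has coefficient at most
\[
4\bigl(\tfrac1{10}+\tfrac2{25}\bigr)+\tfrac{24}{625}<1,
\]
so the left side absorbs these terms. Smoothness and $\|\nabla f\|^2\le2Lf$ give $f(w)\le2f(z)+L\|w-z\|^2$, whence $\E f(w_t)\le2\E f(z_t)+LR_t$. By Jensen's inequality,
\begin{equation}\label{sum}
W_T\,\E f(\overline w_T)=\cO\Bigl(\Lambda_0+\sum_t\bigl(A_tM_t+q_tZ_t+q_tB/\mu\bigr)\Bigr),
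\end{equation}
where $\Lambda_0$ collects the initial rounds:
\[
\Lambda_0=A_{t_1-1}\E\|z_{t_1}\|^2+\sum_{u<t_1}\bigl(q_u\E f(w_u)+q_uV_u/L+A_uM_u\bigr).
\]
If $T<t_1$, then (\ref{sum}) holds trivially with $\Lambda_0=\sum_{u\le T}q_u\E f(w_u)$.

The sequence $q_t\gamma_t$ increases and is at most $c(T+a)/\mu$. So (\ref{noise}) gives
\[
\sum_tA_tM_t\le\frac{4c\,\sigma^2\,T(T+a)(1+2\overline\tau_T)}{\mu KN}.
\]
Also $q_t\eta_t^2\le c^2/(\mu K)^2$ and $W_T\ge T(T+a)^2/4$. Dividing (\ref{sum}) by $W_T$ gives the stated bound with $\Lambda_0$ in place of $\Lambda$.

\subsubsection{Initial Rounds.}
If $t_1=1$, then $\Lambda_0=A_0\|w_1\|^2\le\mu a^3\|w_1\|^2$. Otherwise, let $C$ denote constants that depend only on $t_1,a,c,K,L,\mu$. A stochastic gradient at $y$ has second moment at most $2L^2\E\|y\|^2+2ND+\sigma^2$, and the coefficients $\psi_{i,t}/N_t$ of a round sum to at most $2$. By induction over the steps before round $t_1$, all $w_u$, $w^i_{u,k}$ and $\overline G_u$ with $u<t_1$ have second moments at most $C(\|w_1\|^2+ND+\sigma^2)$. Since $d_t\le(t+a)/40$ for $t\ge t_1$, no update sent before round $t_1$ is used after round $2(t_1+a)$. Hence $M_u\le C\sigma^2$ for $u<t_1$. With (\ref{virtual}), this gives $\Lambda_0\le C(\|w_1\|^2+ND+\sigma^2)$. \qed

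\subsection{Proof of Corollary 1}

By unbiasedness, the first condition in (\ref{hyp}) reads
\[
\E\|\sg f_i(w)-\nabla f_i(w)\|^2+(\psi_{i,t}-1)^2\|\nabla f_i(w)\|^2\le\sigma^2 .
\]
So Assumption 3 holds. The gradient of a strongly convex function is unbounded, so every $\psi_{i,t}$ equals $1$ and the last term of Theorem 1 vanishes.

The two learning rates correspond to $c=4K$ and $c=4$. We have $\tau_{max}\le g(1)<t_0+1$, so we take $d_t=\tau_{max}$. Every client has responded by round $\tau_{max}+1$. Thus (\ref{cond}) holds with some $t_1$ that depends only on $K,L,\mu,t_0$.

The first term of Theorem 1 gives $C_1=\cO(c)$. For the second, $L(K-1)(KD+\sigma^2)\le2F$. For the third, $LND\le F$, and $L\sigma^2\le2F+\tau_{max}^2L\sigma^2N$ unless $K=1$ and $\tau_{max}=0$. In that remaining case (\ref{cond}) holds with $t_1=1$, so $\Lambda$ involves only $\|w_1-w_*\|^2$. \qed

\section{Proof of Theorem 2}

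Put $d=v_{max}$ and $\gamma=K\eta$. The condition on $T$ gives $L\gamma\le\frac14$, $\alpha L^2\gamma^2\le\frac1{32}$ and $L^2\gamma^2d^2\le\frac18$. Let $t_1\le d+1$ be the first round with $N_t=N$, and use Lemma 1 with $d_t=d$. Write
\[
\Delta_t=\E f(z_t)-f^*,\qquad H_t=\E\|\nabla f(z_t)\|^2,\qquad Z=L^2\eta^2(K-1)(K\beta+\sigma^2).
\]
Since $\E\langle\nabla f(z_t),m_t\rangle=0$, smoothness gives
\begin{equation}\label{descent}
\Delta_{t+1}\le\Delta_t-\gamma\E\langle\nabla f(z_t),\overline G_t\rangle+L\gamma^2V_t+LM_t .
\end{equation}
For $t\ge t_1$ we have $\E\|\nabla f(z_t)-\overline G_t\|^2\le L^2S_t$, so $2\E\langle\nabla f(z_t),\overline G_t\rangle\ge H_t+V_t-L^2S_t$. Insert $P_t\le2\alpha H_t+2\beta+2L^2S_t$ into (\ref{dist}). Then $S_t$ appears on the right with coefficient at most $6L^2\gamma^2\le\frac38$, and solving for it gives
\[
L^2S_t\le\tfrac{16}5L^2\gamma^2d\sum_{u=t-d}^{t-1}V_u+10L^2R_t+0.3H_t+10Z .
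\]
Let $\theta=0$ for the first claim and $\theta=\mu\gamma/4$ for the second. In both cases $2\theta\Delta_t/\gamma\le H_t/4$, using strong convexity in the second. Therefore
\begin{align*}
&\tfrac2\gamma\bigl(\Delta_{t+1}-(1-\theta)\Delta_t\bigr)+0.45H_t+\tfrac12V_t\\
&\qquad\le\tfrac{16}5L^2\gamma^2d\sum_{u=t-d}^{t-1}V_u+10L^2R_t+10Z+\tfrac{2L}{\gamma}M_t .
\end{align*}

Multiply by $\omega_t=(1-\theta)^{t_1-1-t}$ and sum over $t_1\le t\le T$. Since $(1-\theta)^{2d}\ge1-L\gamma d/2\ge\frac45$, we have $\omega_t\le\frac54\omega_u$ for $t-2d\le u\le t$. Thus $\omega_uV_u$ has coefficient at most $\frac{16}5\cdot\frac18\cdot\frac54=\frac12$ on the right, and it is absorbed for $u\ge t_1$. Likewise $L^2\sum_t\omega_tR_t\le\frac L\gamma\sum_{u\le T}\omega_uM_u$. Now use (\ref{noise}) and $\E\|\nabla f(w_t)\|^2\le2H_t+2L^2R_t$ to get
\begin{equation}\label{nc}
\frac{\omega_T\Delta_{T+1}}\gamma+\sum_{t=t_1}^T\omega_t\E\|\nabla f(w_t)\|^2=\cO\Bigl(Y+X\sum_{t=t_1}^T\omega_t\Bigr),
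\end{equation}
where
\[
X=\frac{L\gamma\sigma^2(1+\overline v)}{KN}+Z,\qquad Y=\frac{\Delta_{t_1}}\gamma+\sum_{u<t_1}\Bigl(V_u+\frac{LM_u}\gamma\Bigr).
\]

At most $d$ rounds precede $t_1$, and we have $\gamma\le1/(4L)$ and $M_u\le\gamma^2(d+1)^2\sigma^2$. By induction over these rounds, $V_u$, $H_u$ and $\E\|\nabla f(w_u)\|^2$ are bounded independently of $T$ for $u<t_1$. By (\ref{descent}), $(\Delta_{t_1}-\Delta_1)/\gamma$ is then bounded above independently of $T$. Hence
\[
Y+\sum_{u<t_1}\E\|\nabla f(w_u)\|^2\le\Delta_1/\gamma+\Lambda',
\]
with $\Lambda'$ as stated. The same bounds cover the case $T<t_1$. Substituting $\eta$ shows that $\Delta_1/(\gamma T)+X+\Lambda'/T=\mathcal{E}_T$, so (\ref{nc}) with $\theta=0$ proves the first claim.

For the second claim, keep $\eta$ and build the virtual sequence with horizon $T-1$. Every noise vector has then been fully applied by round $T$, so $z_T=w_T$. We have $1/\omega_{T-1}\le2/(\theta T)$ and $\sum_{t=t_1}^{T-1}\omega_t\le\omega_{T-1}/\theta$. So (\ref{nc}) gives $\mu\Delta_T=4\theta\Delta_T/\gamma=\cO(\mathcal{E}_T)$. Finally, $\E\|\nabla f(w_T)\|^2\le2L\Delta_T$. \qed

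\end{document}
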